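# TWICE EPI-DIFFERENTIABILITY OF A CONVEX EPIGRAPH: A SHORT PROOF

Claude

*Autonomous unpublished manuscript*

Seeger proved that a closed proper convex function on $\mathbb R^n$, continuous at $x$, is twice epi-differentiable at $x$ relative to a subgradient $y$ exactly when the indicator of its epigraph is twice epi-differentiable at $(x,f(x))$ relative to $(y,-1)$. We deduce this theorem, and his formulae for second-order normal vectors, from one elementary identity between limit sets. Continuity at $x$ is not needed for the equivalence or for the normal vector formulae.

## 1. Mathematical Background

Let $\Gamma_0(\mathbb R^n)$ be the class of proper lower-semicontinuous convex functions from $\mathbb R^n$ to $\mathbb R\cup\{+\infty\}$. If $f\in\Gamma_0(\mathbb R^n)$ is finite at $x$, then $y\in\partial f(x)$ means that

$$f(x')\geqslant f(x)+\langle y,x'-x\rangle\quad\text{for all }x'\in\mathbb R^n. \tag{1.1}$$

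We write $\operatorname{epi}f=\{(x,\beta)\in\mathbb R^n\times\mathbb R: f(x)\leqslant\beta\}$. The indicator $\psi_{\operatorname{epi}f}$ equals $0$ on this set and $+\infty$ off it. Inequality (1.1) also says that $(y,-1)$ is a subgradient of $\psi_{\operatorname{epi}f}$ at $(x,f(x))$.

The subject of this note is the second-order counterpart of that observation, due to Seeger [7, Theorem 2.1]. We prove it in Section 2, and turn to second-order normal vectors in Section 3. The only tool is the following notion of convergence.

**Definition 1.1:** (see [1], [6, Chapter 7]). A family $\{g_t\}_{t>0}$ of functions $\mathbb R^m\to[0,+\infty]$ *epi-converges* to $g$ if, for each sequence $t_k\to0^+$ and each $u\in\mathbb R^m$,

$$\limsup g_{t_k}(u_k)\leqslant g(u)\quad\text{for some sequence }u_k\to u, \tag{1.2}$$

$$\liminf g_{t_k}(u_k)\geqslant g(u)\quad\text{for every sequence }u_k\to u. \tag{1.3}$$

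We use this definition in its usual geometric form, namely convergence of epigraphs. For a sequence $\tau=\{t_k\}\to0^+$, let $\operatorname{Li}_\tau\operatorname{epi}g_t$ be the set of limits of convergent sequences $\{p_k\}$ with $p_k\in\operatorname{epi}g_{t_k}$ for all large $k$. Then

$$\{g_t\}\text{ epi-converges to }g\iff \operatorname{Li}_\tau\operatorname{epi}g_t=\operatorname{epi}g\ \text{ for every }\tau. \tag{1.4}$$

**Remark 1.1.** This is textbook material (see [6, Definition 7.1 and Proposition 7.2]), but here is the verification. Assume epi-convergence. Then (1.3) gives $\operatorname{Li}_\tau\operatorname{epi}g_t\subset\operatorname{epi}g$. If $g(u)\leqslant r$ and $\{u_k\}$ is as in (1.2), the points $(u_k,\max\{r,g_{t_k}(u_k)\})$ tend to $(u,r)$, which gives the opposite inclusion.

Now assume the right side of (1.4), so that $g\geqslant0$. Condition (1.2) is trivial if $g(u)=+\infty$, and otherwise follows by approximating the point $(u,g(u))$. If $u_k\to u$ and $r=\liminf g_{t_k}(u_k)$ is finite, then $(u,r)\in\operatorname{Li}_{\tau'}\operatorname{epi}g_t=\operatorname{epi}g$ for a subsequence $\tau'$ of $\tau$. This gives (1.3).

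## 2. On the Second-Order Epi-Derivative of an Epigraph

The next concept is Rockafellar's [5].

**Definition 2.1:** Suppose that $f\in\Gamma_0(\mathbb R^n)$ is finite at $x$ and that $y\in\partial f(x)$. One calls $f$ *twice epi-differentiable at $x$ relative to $y$* if the quotients

$$\delta_t^2f[x,y;h]:=\frac2t\left[\frac{f(x+th)-f(x)}{t}-\langle y,h\rangle\right],$$

as functions of $h$, epi-converge as $t\to0^+$. The limit is denoted by $f''[x,y;\cdot]$.

Sufficient conditions for this property, based on parabolic regularity, are given by Mohammadi and Sarabi [3]. Benko and Mehlitz [2] develop calculus rules for the corresponding lower epi-limits. I have not been able to compare their formulae with those below, and I claim no priority at the level of lower epi-limits.

The only proof known to me of the equivalence between the function and its epigraph is the one in [7]. It assumes continuity at $x$ in order to pass to the limit in first-order quotients with varying directions. It then distinguishes three cases, by comparing the vertical increment with the directional derivative $f'(x;h)$, and checks (1.2) and (1.3) for each of the two implications. The argument below needs neither the directional derivative nor a case distinction, and one identity serves for both implications.

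Fix $f$, $x$ and $y$ as in Definition 2.1, and put

$$\varphi_t(h):=\delta_t^2f[x,y;h],\qquad \psi_t(h,\alpha):=\delta_t^2\psi_{\operatorname{epi}f}[(x,f(x)),(y,-1);(h,\alpha)].$$

Both functions are nonnegative, by the subgradient inequality. By definition, $\psi_t(h,\alpha)$ equals $\frac2t(\alpha-\langle y,h\rangle)$ when $f(x+th)\leqslant f(x)+t\alpha$, and equals $+\infty$ otherwise; this is [7, (2.5)]. In other words,

$$(h,\alpha,r)\in\operatorname{epi}\psi_t\iff \varphi_t(h)\leqslant\frac2t\big(\alpha-\langle y,h\rangle\big)\leqslant r. \tag{2.1}$$

Introduce the injective linear map

$$J(h,r):=(h,\langle y,h\rangle,r).$$

**Lemma 2.1.** *For every sequence $\tau=\{t_k\}\to0^+$,*

$$\operatorname{Li}_\tau\operatorname{epi}\psi_t=J\big(\operatorname{Li}_\tau\operatorname{epi}\varphi_t\big). \tag{2.2}$$

**Proof:** Let $(h_k,\alpha_k,r_k)\in\operatorname{epi}\psi_{t_k}$ converge to $(h,\alpha,r)$. By (2.1) and $\varphi_{t_k}\geqslant0$,

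$$(h_k,r_k)\in\operatorname{epi}\varphi_{t_k}\qquad\text{and}\qquad 0\leqslant\alpha_k-\langle y,h_k\rangle\leqslant\tfrac12t_kr_k\to0.$$

Hence $(h,r)\in\operatorname{Li}_\tau\operatorname{epi}\varphi_t$ and $(h,\alpha,r)=J(h,r)$.

Conversely, let $(h_k,r_k)\in\operatorname{epi}\varphi_{t_k}$ converge to $(h,r)$. The points $(h_k,\ \langle y,h_k\rangle+\tfrac12t_kr_k,\ r_k)$ lie in $\operatorname{epi}\psi_{t_k}$ by (2.1), and they converge to $J(h,r)$. ∎

The main result follows at once.

**Theorem 2.1.** *Suppose that $f\in\Gamma_0(\mathbb R^n)$ is finite at $x$ and that $y\in\partial f(x)$. The following are equivalent:*

(a) *$f$ is twice epi-differentiable at $x$ relative to $y$;*

(b) *$\psi_{\operatorname{epi}f}$ is twice epi-differentiable at $(x,f(x))$ relative to $(y,-1)$.*

*When they hold, the function $\psi:=\psi''_{\operatorname{epi}f}[(x,f(x)),(y,-1);(\cdot,\cdot)]$ is given by*

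$$\psi(h,\alpha)=\begin{cases}f''[x,y;h]&\text{if }\alpha=\langle y,h\rangle,\\ +\infty&\text{otherwise.}\end{cases} \tag{2.3}$$

**Proof:** Combine (1.4) with (2.2). Under (a), for every $\tau$ the set $\operatorname{Li}_\tau\operatorname{epi}\psi_t$ equals $J(\operatorname{epi}f''[x,y;\cdot])$, which is the epigraph of the right side of (2.3). This gives (b) and (2.3). Under (b), since $J$ is injective, for every $\tau$ the set $\operatorname{Li}_\tau\operatorname{epi}\varphi_t$ equals $J^{-1}(\operatorname{epi}\psi)$, which is the epigraph of $h\mapsto\psi(h,\langle y,h\rangle)$. This gives (a). ∎

Theorem 2.1 contains [7, Theorem 2.1], where $f$ is also required to be continuous at $x$. In that paper the accompanying formulae (2.6) and (2.12) are written with $f'(x;h):=\lim_{t\to0^+}t^{-1}[f(x+th)-f(x)]$ in place of $\langle y,h\rangle$. We recover them from the familiar fact that a second-order epi-derivative is finite only in critical directions (compare [6, Proposition 13.5] and [3, Proposition 2.1]).

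**Corollary 2.1.** *In the setting of Theorem 2.1, assume that (a) holds and that $f$ is continuous at $x$. Then (2.3) remains true with $f'(x;h)$ in place of $\langle y,h\rangle$. In particular,*

$$f''[x,y;h]=\inf_{\alpha\in\mathbb R}\psi(h,\alpha)=\psi(h,f'(x;h))\quad\text{for all }h\in\mathbb R^n.$$

**Proof:** A convex function that is finite and continuous at $x$ is Lipschitz near $x$ [4, Theorem 10.4]. In particular $f'(x;h)$ is finite. If $f''[x,y;h]=+\infty$, both versions of (2.3) give $+\infty$ for every $\alpha$. Otherwise, (1.2) provides $t_k\to0^+$ and $h_k\to h$ with $\varphi_{t_k}(h_k)$ bounded for large $k$. The Lipschitz property then yields

$$f'(x;h)=\lim\frac{f(x+t_kh_k)-f(x)}{t_k}=\lim\Big(\langle y,h_k\rangle+\tfrac12t_k\varphi_{t_k}(h_k)\Big)=\langle y,h\rangle,$$

so the two versions again agree. ∎

Unlike Theorem 2.1, this corollary fails without continuity.

**Example 2.1.** Let $g(u)=u^2/2$ on $\mathbb R$, so that $g''[0,0;u]=u^2$. Take $f=\psi_{\operatorname{epi}g}\in\Gamma_0(\mathbb R^2)$, $x=(0,0)$, $y=(0,-1)$ and $h=(1,0)$. Theorem 2.1, applied to $g$, shows that $f$ satisfies (a) and that $f''[x,y;h]=1$. Applied to $f$, it gives $\psi(h,0)=1$. However, $f(x+th)=+\infty$ for all $t>0$, so $f'(x;h)=+\infty$. The version of (2.3) with $f'(x;h)$ would therefore give $\psi(h,0)=+\infty$.

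## 3. On Second-Order Normal Vectors

We take the following objects from [7, Definitions 3.1 and 3.2].

**Definition 3.1:** Under the equivalent conditions of Theorem 2.1, the *second-order subdifferential* of $f$ at $x$ relative to $y$ is

$$\partial^2f[x,y]:=\{z\in\mathbb R^n:\langle z,h\rangle\leqslant f''[x,y;h]^{1/2}\text{ for all }h\in\mathbb R^n\}.$$

The set of *second-order normal vectors* to $\operatorname{epi}f$ is

$$N^2[f;x,y]:=\partial^2\psi_{\operatorname{epi}f}[(x,f(x)),(y,-1)].$$

Seeger showed that each of these sets determines the other when $f$ is continuous at $x$ [7, Theorems 3.1 and 3.2]. One direction of his argument uses a subdifferential rule for marginal functions. Because the constraint in (2.3) is linear in $h$, substitution gives both directions, with no continuity assumption.

**Theorem 3.1.** *Suppose that $f\in\Gamma_0(\mathbb R^n)$ is finite at $x$ and twice epi-differentiable at $x$ relative to $y\in\partial f(x)$. Then*

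$$N^2[f;x,y]=\{(z,\gamma)\in\mathbb R^n\times\mathbb R: z+\gamma y\in\partial^2f[x,y]\}, \tag{3.1}$$

$$\partial^2f[x,y]=\{z\in\mathbb R^n:(z,0)\in N^2[f;x,y]\}. \tag{3.2}$$

**Proof:** A pair $(z,\gamma)$ belongs to $N^2[f;x,y]$ exactly when $\langle z,h\rangle+\gamma\alpha\leqslant\psi(h,\alpha)^{1/2}$ for all $(h,\alpha)$. By (2.3), only $\alpha=\langle y,h\rangle$ imposes a restriction. The condition thus reads

$$\langle z+\gamma y,h\rangle\leqslant f''[x,y;h]^{1/2}\quad\text{for all }h\in\mathbb R^n.$$

This is (3.1), and setting $\gamma=0$ gives (3.2). ∎

## 4. Conclusions

The double inequality (2.1) accounts for the whole relationship between $f$ and its epigraph at second order. At bounded height $r$, it confines $\operatorname{epi}\psi_t$ to a slab of width $O(t)$ about the hyperplane $\alpha=\langle y,h\rangle$. Deleting the coordinate $\alpha$ maps $\operatorname{epi}\psi_t$ onto $\operatorname{epi}\varphi_t$. The two families therefore have the same limit sets, up to the embedding $J$.

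Apart from the finiteness of $f(x)$, the proofs of Lemma 2.1 and Theorems 2.1 and 3.1 use only inequality (1.1). With the same definitions, these three results hold for any function $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ that is finite at $x$ and satisfies (1.1), whether or not it is convex or lower-semicontinuous.
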